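\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nT}{\mathcal{N}_T}
\newcommand{\nN}{\mathcal{N}_N}
\newcommand{\cT}{\theta_T}
\newcommand{\cN}{\theta_N}
\newcommand{\barE}{\bar E}
\newcommand{\hu}{\hat u}
\newcommand{\Ustr}{U_{\mathrm{str}}}
\newcommand{\Unon}{U_{\mathrm{non}}}
\newcommand{\lstr}{\lambda_{\mathrm{str}}^{*}}
\newcommand{\lstrU}{\lambda_{\mathrm{str}}^{*\mathrm{U}}}
\newcommand{\lnon}{\lambda_{\mathrm{non}}^{*}}
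\newcommand{\lnonL}{\lambda_{\mathrm{non}}^{*\mathrm{L}}}
\newcommand{\lnonU}{\lambda_{\mathrm{non}}^{*\mathrm{U}}}

\title{Two Moments, One Threshold: Why Does Creator Competition Favor Lower Bias?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation platform must decide how strongly to regularize its estimates of user preferences, and the best choice changes when creators respond to those estimates. In a model with $\nT$ trend items and $\nN$ niche items, Wang, Xu, and Li showed that equilibrium user welfare strictly decreases once the ridge parameter passes a finite threshold. They also showed that the threshold is $O(\nT^{0.5+\alpha})$ for every $\alpha>0$ when $\nT/\nN$ is fixed. Their proof treats the two claims separately, and the second requires a concentration argument.

We derive both claims from one pointwise inequality, which compares welfare with a squared error. The resulting threshold is determined by the first two moments of a single random variable and is valid for every instance. The argument is a few lines long and improves the bound to an explicit constant independent of $\nT$. This order cannot be improved in general.
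\end{abstract}

\section{Introduction}

Recommendation platforms learn user preferences from noisy interactions. Regularization makes the learned preferences more stable, but it also pulls them toward the kinds of content that are already common. If the catalog is fixed, this bias matters only when it changes a ranking. If creators tailor their content to the platform's estimate, the bias is built into the content itself.

\citet{wang2025} study this effect in their \emph{Content Creator Competition with Bias-Variance Tradeoff} ($C^3_{BV}$) framework. Their theory concerns the PreNT game, which has one user, $\nT$ trend items, $\nN<\nT$ niche items, and a ridge parameter $\lambda$. The main result, their Theorem~4.4, says that expected welfare at equilibrium is strictly decreasing beyond a finite threshold $\lstrU$, and that $\lstrU=O(\nT^{0.5+\alpha})$ for every $\alpha>0$ at a fixed ratio $\nT/\nN$. With fixed content, a trend-preferring user whose ratings are noisy enough is best served by a $\lambda$ of order at least $\nT$. Competition therefore lowers the optimal regularization on large platforms.

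The original proof, the only one we know of, constructs two thresholds. The first comes from the worst noise realization and proves finiteness. The second comes from an event on which the average noise is small. One bounds the probability of its complement by Hoeffding's inequality, solves for a $\lambda$ that leaves a margin of order $1/\nT$ on the event, bounds the welfare derivative on and off the event, and checks that the margin dominates for large $\nT$. Is it necessary to separate the noise realizations in this way?

It is not. Let $\rho$ and $q$ be the ratios of the niche coordinate to the trend coordinate in the true and the estimated preference. The derivative of equilibrium welfare in $q$ is a positive multiple of the left side of
\[
\frac{\rho-q}{(1+q^2)^{3/2}}\;\ge\;\frac{\rho-q}{(1+\rho^2)^{3/2}},
\]
and this inequality holds for \emph{all} $q\ge0$. Its right side is linear in $q$. After applying it, we can average over the noise using only two moments.

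In summary:
\begin{enumerate}
\item We prove both parts of the theorem of \citet{wang2025} with one threshold, and with no tail bound, conditioning, or large-$\nT$ assumption. The statement is Theorem~\ref{thm:main} and the proof is in Appendix~\ref{app:main}.
\item The same proof gives $\lstrU=O(1)$ with an explicit constant. It also gives an explicit platform size beyond which competition strictly lowers the optimal $\lambda$.
\item As a supplement that the main proof does not use, we compute the limit of the strategic optimum. The limit can be positive, so $O(1)$ is the correct order.
\end{enumerate}

\section{Related Works}

\paragraph{Bias-variance tradeoff}
The closest work is \citet{wang2025}. We take from it the model, the statements to be proved, the description of the equilibrium, and the idea of writing the welfare derivative in terms of a coordinate ratio (their $A(\lambda)$ is our $1/q$). We rederive each fact that we use. What is new here is the comparison with squared error and the bounds that follow from it. In other strategic settings, \citet{feng2022} show that competing learners can prefer lower bias at the cost of higher variance, and \citet{kaur2026} study ridge regularization together with feature selection when features can be manipulated.

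\paragraph{Content recommendation and online platforms}
The $C^3_{BV}$ framework builds on the creator competition games of \citet{yao2023a,yao2023b}. Related models, in which creators choose embeddings that are scored by inner products, appear in \citet{hron2023} and \citet{jagadeesan2023}. With one user, the equilibrium analysis that we need reduces to the Cauchy--Schwarz inequality.

\paragraph{Single-crossing arguments}
Our pointwise inequality is an instance of a classical device. When a function that changes sign once is multiplied by a monotone weight, freezing the weight at the crossing point gives a one-sided bound. The device gives a standard proof of Chebyshev's integral inequality and is familiar from monotone decision problems \citep{karlin1956,persico2000}. See \citet{quah2012} for the general question of when averaging preserves single crossing. We use no theorem from this literature.

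\section{Model}

We recall the single-user case of the model of \citet{wang2025}.

\subsection{Preliminaries}

A user has an unknown preference vector $u\in\mathbb{R}^d_{\ge0}$. There are $n$ items with known nonnegative unit embeddings $v_1,\dots,v_n$. The platform observes ratings $R_j=u^\top v_j+\epsilon_j$, where the $\epsilon_j$ are i.i.d.\ with mean zero, and forms the ridge estimate
\begin{equation}\label{eq:ridge}
\hu=\Bigl(\sum_{j=1}^n v_jv_j^\top+\lambda \mathbf{I}\Bigr)^{-1}\sum_{j=1}^n R_jv_j,\qquad \lambda\ge0.
\end{equation}
At $\lambda=0$ the inverse is taken on the span of the $v_j$.

\subsection{Content Creator Competition}

Each creator $j\in[n]$ chooses a nonnegative unit vector $s_j$ and receives the score $s_j^\top\hu$. Her reward is a function of the $n$ scores. It is \emph{individually monotone}, meaning nondecreasing in her own score when the other scores are fixed. A pure Nash equilibrium (PNE) is a profile from which no creator gains by deviating alone.

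The platform displays the $K\le n$ items of highest score, say $s_{(1)},\dots,s_{(K)}$ in descending order. User welfare is
\[
W=\sum_{k=1}^K r_k\,s_{(k)}^\top u,
\]
where the attention weights satisfy $r_1\ge\dots\ge r_K\ge0$ and $r_1>0$. We put $r_k=0$ for $k>K$ and $r=\sum_k r_k$.

\subsection{Non-Strategic vs.\ Strategic Platforms}

\begin{definition}[Non-strategic platform]
Content stays at $s_j=v_j$. We write $\Unon(\lambda)$ for the expectation of $W$ over the noise, and $\lnon$ for any maximizer of $\Unon$.
\end{definition}

\begin{definition}[Strategic platform]
For each realization of $\hu$, the creators play a PNE, selected as in Section~\ref{sec:strategic}. We write $\Ustr(\lambda)$ for the expectation of $W$ over the noise, and $\lstr$ for any maximizer of $\Ustr$.
\end{definition}

\section{Theories}

\begin{definition}[PreNT game; \citealp{wang2025}]
Let $v_T,v_N$ be nonnegative orthonormal vectors. The initial catalog consists of $\nT$ copies of $v_T$ and $\nN$ copies of $v_N$, where $\nT>\nN\ge1$. The user is $u=\cT v_T+\cN v_N$ with $\cT,\cN>0$. The noise satisfies
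\begin{equation}\label{eq:noise}
|\epsilon_j|\le\barE<\frac{\nT-\nN}{\nT+\nN}\min(\cT,\cN).
\end{equation}
\end{definition}

We use the abbreviations
\[
C=\frac{\nT}{\nN},\qquad \rho=\frac{\cN}{\cT},\qquad \delta=\frac{\barE}{\min(\cT,\cN)}<1,\qquad M=\frac{1+\delta}{1-\delta}.
\]
The strict inequality in \eqref{eq:noise} rearranges to $M<C$. Let $\bar\epsilon_T$ and $\bar\epsilon_N$ be the noise averages over the two groups, and set
\[
X=1+\frac{\bar\epsilon_T}{\cT},\qquad Y=1+\frac{\bar\epsilon_N}{\cN},\qquad Z=\frac YX .
\]
The variables $X$ and $Y$ are independent, have mean $1$, and lie in $[1-\delta,1+\delta]$. Moreover,
\begin{equation}\label{eq:basic}
\Var X\le\frac{\delta^2}{\nT},\qquad \Var Y\le\frac{\delta^2}{\nN}=\frac{C\delta^2}{\nT},\qquad 0<Z\le M<C.
\end{equation}

The matrix in \eqref{eq:ridge} has eigenvectors $v_T$ and $v_N$, so
\[
\hu=\frac{\nT\cT X}{\nT+\lambda}\,v_T+\frac{\nN\cN Y}{\nN+\lambda}\,v_N .
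\]
Thus $\hu$ is a positive multiple of $v_T+q\,v_N$, where the \emph{estimated slope} $q$ is given by
\begin{equation}\label{eq:slope}
q=\frac{\rho Z}{t},\qquad t=\frac{\nT+C\lambda}{\nT+\lambda}.
\end{equation}
Noise enters only through $Z$, and regularization only through $t$. The map $\lambda\mapsto t$ is an increasing bijection from $[0,\infty)$ to $[1,C)$, with inverse
\[
\Lambda(t)=\frac{\nT(t-1)}{C-t}.
\]
We extend it by $\Lambda(t)=0$ for $t<1$ and $\Lambda(t)=\infty$ for $t\ge C$.

\subsection{Non-Strategic Platform Analysis}

We first recover the baseline of \citet[Theorems~4.1 and~4.2]{wang2025}. It is needed only to compare the two platforms. Define
\[
q_-=\frac{\cN-\barE}{\cT+\barE},\qquad q_+=\frac{\cN+\barE}{\cT-\barE}.
\]

\begin{theorem}\label{thm:non}
Consider a PreNT game in which $r_1>r_n$ and the noise has a density that is positive on $(-\barE,\barE)$.
\begin{enumerate}
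\item If $\cT>\cN$, then $\lnonL:=\Lambda(q_+)$ is finite, and $\Unon$ is strictly increasing up to $\lnonL$ and constant afterward.
\item If $\cT<\cN$, then $\Unon$ is nonincreasing, and $\lambda\ge0$ is optimal exactly when $\lambda\le\lnonU:=\Lambda(q_-)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The two hypotheses ensure that rankings affect welfare and that the noise fills its stated range. They hold, for example, for uniform noise and $K<n$. The value of $\lnonL$ is the one given by \citet{wang2025}. The value of $\lnonU$ is the one computed in the case analysis of their proof. The displayed statement of their Theorem~4.2 has the opposite sign on $\barE$ in this formula and interchanges the constant and decreasing ranges.
\end{remark}

\subsection{Strategic Platform Analysis}\label{sec:strategic}

Call a profile \emph{aligned} if at least $K$ creators choose $\hu/\|\hu\|_2$.

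\begin{proposition}\label{prop:pne}
In a PreNT game, the profile in which every creator chooses $\hu/\|\hu\|_2$ is a PNE in dominant strategies. It is the only PNE if each reward is strictly increasing in the creator's own score. Every aligned profile has welfare
\begin{equation}\label{eq:welfare}
W=r\cT f(q),\qquad\text{where}\quad f(q)=\frac{1+\rho q}{\sqrt{1+q^2}}.
\end{equation}
\end{proposition}

\begin{remark}
As in \citet{wang2025}, $\Ustr$ is evaluated at aligned equilibria. By \eqref{eq:welfare}, the choice among them is irrelevant. Their Proposition~4.3 asserts that every PNE is aligned, but under weak monotonicity this has to be read as a selection rule. Indeed, with a constant reward the initial catalog is also a PNE. Selecting it would give $\Ustr=\Unon$, which is never decreasing in the first case of Theorem~\ref{thm:non}. The next theorem covers every individually monotone mechanism and every aligned PNE, so it concerns exactly the welfare function that they analyze.
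\end{remark}

\begin{theorem}\label{thm:main}
In any PreNT game, let
\[
\tau=\frac{\E[Z^2]}{\E[Z]},\qquad \lstrU=\Lambda(\tau).
\]
Then $1\le\tau<C$, so $\lstrU$ is finite, and $\Ustr$ is strictly decreasing on $[\lstrU,\infty)$. A maximizer $\lstr$ exists, and every maximizer satisfies
\begin{equation}\label{eq:bound}
\lstr\le\lstrU\le\frac{(C+2)\,\delta^2}{(1-\delta)^2\,(C-M)}.
\end{equation}
In particular, if $\nT$ and $\nN$ grow with $C,\cT,\cN,\barE$ fixed, then $\lstrU=O(1)$, and hence $\lstrU=O(\nT^{0.5+\alpha})$ for every $\alpha>0$.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~4.4 of \citet{wang2025}, and it uses neither hypothesis of Theorem~\ref{thm:non}. The next result shows that $O(1)$ cannot be replaced by $o(1)$.

\begin{proposition}\label{prop:limit}
Fix $C,\cT,\cN$ and a noise law that satisfies \eqref{eq:noise} and has variance $\sigma_e^2>0$. As $\nT\to\infty$, every choice of maximizers $\lstr$ converges to $\max(L,0)$, where
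\[
L=\frac{\sigma_e^2}{C-1}\Bigl(\frac{1+\beta}{\cT^2}+\frac{C\beta}{\cN^2}\Bigr),\qquad \beta=\frac{1-2\rho^2}{1+\rho^2}.
\]
The limit is positive whenever $\cT^2\ge2\cN^2$.
\end{proposition}

We now compare the two platforms for each type of user.

\paragraph{Trend-preferring user}
If $\barE>(\cT-\cN)/2$, then $q_+>1$, so $\lnonL$ is a positive multiple of $\nT$ when $C$ is fixed. The strategic optimum stays bounded, and the two optima separate at an explicit size.

\begin{corollary}\label{cor:compare}
Under the hypotheses of Theorem~\ref{thm:non}, suppose that $0<\cT-\cN<2\barE$ and
\[
\nT>\frac{(C+2)\,\delta^2}{(1-\delta)^2\,(q_+-1)}.
\]
Then $\lstr<\lnon$ for all maximizers $\lstr$ and $\lnon$.
\end{corollary}

For example, take $(\cT,\cN)=(0.8,0.6)$, $C=9$, and uniform noise on $[-0.2,0.2]$. Then $\delta=1/3$, $M=2$, and $q_+=4/3$. We get $\lstr\le11/28$ at every size, while $\lnonL=\nT/23$. The corollary asks for $\nT>8.25$, so it already applies to the smallest catalog, with nine trend items and one niche item.

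\paragraph{Niche-preferring user}
With fixed content, $\lambda=0$ is optimal by Theorem~\ref{thm:non}. With competition, the optimum obeys the constant bound \eqref{eq:bound}. Neither platform needs to increase its regularization in proportion to the catalog.

\subsection{Intuitive Analysis}

The threshold has a statistical meaning. As an estimate of the true slope $\rho$, the quantity $q$ has mean squared error
\[
\E[(q-\rho)^2]=\rho^2\Bigl(\frac{\E[Z^2]}{t^2}-\frac{2\E[Z]}{t}+1\Bigr),
\]
which is smallest at $t=\tau$. So $\lstrU$ solves the ordinary bias-variance tradeoff for the slope.

The inequality in the introduction says that welfare plus a fixed positive multiple of $(q-\rho)^2$ is nondecreasing in $q$. Raising $\lambda$ lowers $q$, so this sum cannot rise, whatever the noise. Beyond $\lstrU$ the expected squared error rises, and expected welfare must therefore fall.

This also explains the improved rate. A typical fluctuation of $Z$ has size $\nT^{-1/2}$. Making the derivative negative for most realizations therefore takes $t-1$ of at least that size, which means $\lambda$ of order $\sqrt{\nT}$ or more. In expectation the first-order fluctuations cancel. What remains has size $1/\nT$, and a constant $\lambda$ outweighs it.

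\section{Conclusion}

In the PreNT game, a platform facing strategic creators should never regularize beyond the point that minimizes the mean squared error of the estimated slope. This follows from one pointwise inequality, and it gives the theorem of \citet{wang2025} with a constant bound. The argument relies on having one user and two content directions. It leaves open the multi-user settings that they examine experimentally.

\appendix

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:non}}

\begin{proof}
By \eqref{eq:slope}, trend items outrank niche items exactly when $\rho Z<t$, and ties between the groups have probability zero. On this event the niche items occupy the last $\nN$ of the $n$ positions. Otherwise they occupy the first $\nN$. Hence
\[
\Unon(\lambda)=\text{const}+(\cT-\cN)\,D\,\Pr[\rho Z<t],\qquad D=\sum_{k=1}^{\nN}(r_k-r_{n+1-k})\ge r_1-r_n>0.
\]
The variable $\rho Z=(\cN+\bar\epsilon_N)/(\cT+\bar\epsilon_T)$ has no atoms and has support $[q_-,q_+]$. As a function of $\lambda$, the probability is therefore strictly increasing between $\Lambda(q_-)$ and $\Lambda(q_+)$, and constant on either side.

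If $\cT>\cN$, then $q_-<1$ and $q_+\le\rho M<C$. So $\Lambda(q_-)=0$ and $\Lambda(q_+)<\infty$, which gives the first claim. If $\cT<\cN$, then $q_+>1$. So either $\Lambda(q_-)<\Lambda(q_+)$ or both are infinite, which gives the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pne}}

\begin{proof}
The unit vector $e=\hu/\|\hu\|_2=(v_T+qv_N)/\sqrt{1+q^2}$ is nonnegative, so it is a feasible strategy. By Cauchy--Schwarz, it is the only unit vector of maximum score. Monotonicity makes $e$ a best response to every profile of the other creators, and strict monotonicity makes it the only one. At an aligned profile all $K$ displayed items equal $e$, so $W=r\,e^\top u=r\cT f(q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By \eqref{eq:slope} and \eqref{eq:welfare}, $\Ustr=r\cT\,\E[f(q)]$ with $q=\rho Z/t$. Put $c=(1+\rho^2)^{-3/2}$. For every $q\ge0$,
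\[
f'(q)=\frac{\rho-q}{(1+q^2)^{3/2}}\ge c\,(\rho-q),
\]
because $\rho-q$ and $(1+q^2)^{-3/2}-c$ have the same sign. Since $f$ is smooth and $Z$ is bounded, we may differentiate under the expectation. Using $dq/dt=-q/t<0$, we get
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\E[f(q)]=-\frac1t\,\E[qf'(q)]\le\frac ct\,\E[q(q-\rho)]=\frac{c\rho^2\,\E[Z]}{t^3}\,(\tau-t).
\end{equation}
So welfare is strictly decreasing in $t$ for $t\ge\tau$.

It remains to locate $\tau$. Since $X$ and $Y$ are independent with mean $1$,
\begin{equation}\label{eq:mean}
\E[Z]=\E\Bigl[\frac1X\Bigr]=1+\E\Bigl[\frac{(X-1)^2}{X}\Bigr]\ge1.
\end{equation}
Together with $(\E[Z])^2\le\E[Z^2]\le M\,\E[Z]$, this gives $1\le\tau\le M<C$. Hence $\lstrU=\Lambda(\tau)$ is finite and $\Ustr$ is strictly decreasing on $[\lstrU,\infty)$. Being continuous, $\Ustr$ attains its maximum, and does so only in $[0,\lstrU]$.

Finally, write $Z^2-Z=(Z-1)^2+(Z-1)$. By \eqref{eq:mean} and \eqref{eq:basic},
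\begin{equation}\label{eq:tau}
\begin{aligned}
\tau-1=\frac{\E[Z^2-Z]}{\E[Z]}
&\le\E\Bigl[\frac{(Y-X)^2}{X^2}\Bigr]+\E\Bigl[\frac{(X-1)^2}{X}\Bigr]\\
&\le\frac{2\Var X+\Var Y}{(1-\delta)^2}
\le\frac{(C+2)\,\delta^2}{(1-\delta)^2\,\nT}.
\end{aligned}
\end{equation}
Substituting this into $\Lambda(\tau)\le\nT(\tau-1)/(C-M)$ gives \eqref{eq:bound}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

\begin{proof}
By \eqref{eq:bound}, all maximizers lie in a fixed interval $[0,B]$. The estimates below are uniform in $\lambda\in[0,B]$. Put $V=Z/t$. By the first equality in \eqref{eq:derivative}, $\Ustr'(\lambda)$ has the sign of $\E[h(V)]$, where
\[
h(v)=\frac{v(v-1)}{c\,(1+\rho^2v^2)^{3/2}}=(v-1)+\beta(v-1)^2+O(|v-1|^3)\qquad(0\le v\le M).
\]
Expanding fourth powers gives $\E[(X-1)^4]\le3\delta^4/\nT^2$ and $\E[(Y-1)^4]\le3\delta^4/\nN^2$. So the third absolute moments of $X-1$ and $Y-1$ are $O(\nT^{-3/2})$. Also $t-1=(C-1)\lambda/\nT+O(\nT^{-2})$. Using \eqref{eq:mean} and $Z-1=(Y-X)/X$, we obtain $\E|V-1|^3=O(\nT^{-3/2})$ and
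\begin{align*}
\E[V-1]&=\Var X-(C-1)\lambda/\nT+O(\nT^{-3/2}),\\
\E[(V-1)^2]&=\Var X+\Var Y+O(\nT^{-3/2}).
\end{align*}
Since $\Var X=\sigma_e^2/(\nT\cT^2)$ and $\Var Y=C\sigma_e^2/(\nT\cN^2)$, it follows that
\[
\nT\,\E[h(V)]=(C-1)(L-\lambda)+O(\nT^{-1/2}).
\]
A maximizer satisfies $\Ustr'(\lstr)\le0$, with equality if $\lstr>0$. Thus either $\lstr=0$ and $L\le O(\nT^{-1/2})$, or $\lstr>0$ and $\lstr=L+O(\nT^{-1/2})$. In both cases $\lstr=\max(L,0)+O(\nT^{-1/2})$. If $\cT^2\ge2\cN^2$, then $\beta\ge0$ and so $L>0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:compare}}

\begin{proof}
By \eqref{eq:tau} and the assumption on $\nT$, we have $1\le\tau<q_+\le\rho M<C$. Theorems~\ref{thm:main} and~\ref{thm:non} then give $\lstr\le\Lambda(\tau)<\Lambda(q_+)\le\lnon$.
\end{proof}

\end{document}
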